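# Random Graph Ensembles That Defeat Stable Vertex-Cover Algorithms Arbitrarily Close to the Belief-Propagation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits on typical performance are studied for the minimum vertex cover problem on random graphs with a given degree distribution. Takabe and Hukushima predicted that belief propagation is accurate while the linear stability parameter $\kappa$ of its fixed point is below 1. For every $\delta>0$, we construct a mixture of two Poisson distributions with $\kappa<1+\delta$ on which stable algorithms, including all local algorithms, cannot approach the optimum beyond a fixed positive accuracy. We also give an average-case reduction. If polynomial-time algorithms reach every accuracy on all such mixtures, then they can find independent sets of nearly maximum size in Erdős–Rényi graphs of large constant average degree, which is widely believed to be impossible. The examples have large average degree, and hardness is not claimed for every distribution with $\kappa>1$.

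*Keywords:* average-case complexity, vertex cover, belief propagation, overlap gap, random graphs

## 1. Introduction

On random inputs, an approximation algorithm is often nearly exact up to a threshold and inaccurate beyond it. Such a threshold may reflect a weakness of the algorithm or a difficulty of the problem. The minimum vertex cover (min-VC) is a standard case in which to ask which. On Erdős–Rényi graphs, leaf removal (LR) is asymptotically optimal up to average degree $e$ [1]. In the statistical-mechanical picture, the replica-symmetric (RS) solution and belief propagation (BP) become unstable at the same point [2, 3].

Takabe and Hukushima [4] compared LR, linear-programming relaxation and BP for arbitrary degree distributions. According to their cavity analysis, the three thresholds can differ, and that of BP is never below the other two. It lies at $\kappa=1$, where $\kappa$ is the factor by which one iteration amplifies a small perturbation of the RS fixed point. This raises the question of whether a fourth algorithm could succeed under a weaker condition $\kappa<1+\delta$.

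The known lower bounds lie far from this threshold. For large $d$, the graph $G(n,d/n)$ has independent sets of density about $2\ln d/d$ [5]. Finding a constant factor more than half of this in polynomial time is the sparse form of a problem of Karp [6]. Gamarnik and Sudan [7] proved that local algorithms are suboptimal for large $d$. Later work located their limit and treated low-degree polynomials [8, 9, 10]. In this regime $\kappa$ grows like $\ln d$. For random $d$-regular graphs, suboptimality of local algorithms was proved for $d\ge403$ by Gerencsér and Harangi [11], and recently for $d\ge18$ by Csóka and Harangi [12]. Degree 18 has $\kappa\simeq2.28$, and even an extension to degree 3 would reach only $\kappa\simeq1.24$.

Here we lower this value to $1+\delta$ for every $\delta>0$, using ensembles from the class studied in [4]. The bound is unconditional for stable algorithms. For general polynomial-time algorithms, it follows by reduction from the assumption that, for some $\eta>0$ and arbitrarily large $d$, independent sets of density $(2-\eta)\ln d/d$ cannot be found efficiently in $G(n,d/n)$.

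Because the ensembles have no degree correlations, a hard instance cannot simply be attached as a gadget. Instead, we take a slightly subcritical Erdős–Rényi graph and add vertices of very large degree. A few of them can be left uncovered at no cost. Two such vertices may still exclude each other through a long alternating path, the effect that Zhou called long-range frustration [13]. These exclusions form a hidden random graph of large average degree, while the length of the paths keeps the amplification per step close to 1. The main work is to prove that every near-optimal cover nearly solves the hidden instance.

Section 2 fixes the ensembles and the classes of algorithms. Section 3 constructs the example, Section 4 analyses its near-optimal covers, and Section 5 derives the two lower bounds. Section 6 discusses their scope. The Appendix treats $\kappa\le1$ and shows that the constant 1 is sharp.

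## 2. Randomized min-VC and classes of algorithms

Let $p=(p_k)$ be a degree distribution with mean $c>0$ and finite variance. The graph $G_N(p)$ is obtained by drawing $N$ independent degrees and pairing the half-edges uniformly, conditioned on an even degree sum and a simple outcome. As in [4], put

$$g(x)=\sum_k\frac{kp_k}{c}x^{k-1},\qquad X=g(1-X),\qquad \kappa(p)=g'(1-X).$$

The middle equation has a unique solution in $[0,1]$.

Vertex covers are the complements of independent sets, so the minimum cover has size $N-\alpha(G)$, where $\alpha$ is the independence number. A randomized algorithm is **$\varepsilon$-optimal on $p$** if, with high probability (w.h.p.), it returns a cover of $G_N(p)$ exceeding the minimum by at most $\varepsilon N$.

An algorithm with random seed $\omega$ is **stable** if there are sets $\Omega_N$, containing $(G_N(p),\omega)$ w.h.p., with the following property. For every $\theta>0$ there is $\theta'>0$ such that, for large $N$, whenever $(G,\omega),(G',\omega)\in\Omega_N$ and the graphs differ in at most $\theta'N$ edges, the outputs differ in at most $\theta N$ vertices. The running time is unrestricted.

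An algorithm is **local** if its decision at a vertex depends only on a ball of fixed radius carrying independent random labels. Any fixed number of parallel rounds of LR, BP or survey propagation, followed by local rounding, is of this kind. Local algorithms are stable. Indeed, w.h.p. $\sum_v\deg(v)^2\le CN$ for a constant $C$, and then the Cauchy–Schwarz inequality gives

$$\sum_{v\in S}\deg(v)\le\sqrt{CN|S|}\quad\text{for every vertex set }S.\tag{1}$$

Iterating (1) shows that small sets have small neighbourhoods of any fixed radius.

We use three standard results.

- Sparse random graphs converge locally in probability to their Galton–Watson trees, also when independent marks are added [14].
- For every $\eta>0$ and all large $d$, w.h.p. $\alpha(G(n,d/n))\ge(2-\eta)n\ln d/d$ (Frieze [5]).
- If a random set contains each element independently, the probability that it contains no member of a given family of sets is at most $e^{-\mu+\mu'}$. Here $\mu$ is the expected number of contained members, and $\mu'$ is the expected number of intersecting pairs of contained members (Janson's inequality [15]).

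## 3. Example: a mixture of two Poisson distributions

### 3.1. The ensemble

The constants are chosen in the following order. Fix $0<\eta\le1/100$ and an integer $M\ge M_0(\eta)$, and write $\Lambda=\ln M$. Given any $\delta>0$, choose a rational $a\in(0.8,1)$ with

$$M^2(1-a^2)/a^2\le\min(1,\delta).\tag{2}$$

Finally choose an integer $K\ge K_0(\eta,M,a)$. All $o(\cdot)$ terms refer to $N\to\infty$ with these constants fixed. Define

$$c_0=ae^a<e,\quad \beta=e^{-a},\quad\varphi=ae^{-a},\quad\chi=\frac{\varphi}{1-a^2},\quad\nu=\frac{M}{\chi K^2},\quad\lambda=\nu e^{K\beta}.$$

With $w_0=c_0+\lambda K$ and $w_1=Kw_0/c_0$, the degree distribution is

$$p=\frac1{1+\lambda}\,\mathrm{Po}(w_0)+\frac\lambda{1+\lambda}\,\mathrm{Po}(w_1).\tag{3}$$

It is convenient to use a model $G$ with independent edges. Each vertex is independently *light*, with weight $w_0$, or a *hub*, with weight $w_1$, in the proportions $1:\lambda$. If $W$ is the total weight, vertices of weights $w,w'$ are joined with probability $ww'/(W+ww')$.

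**Lemma 1.** *We have $\kappa(p)<1+\delta$. Moreover, an event holds w.h.p. for $G_N(p)$ if and only if it does for $G$.*

*Proof.* With $y=w_0X$, the fixed-point equation reads $y=c_0e^{-y}+\lambda Ke^{-Ky/c_0}$. Hence $y>a$. Using $a/c_0=\beta$ and (2),

$$\kappa(p)=c_0e^{-y}+\frac{\lambda K^2}{c_0}e^{-Ky/c_0}<a+\frac{\nu K^2}{c_0}=a+\frac{M(1-a^2)}{a^2}<1+\delta .$$

The second statement is the usual Poisson cloning comparison [16]. Given the weights, both models draw some number $m$ of edges, with independent endpoints chosen proportionally to weight, and condition on simplicity. For $G$, $m$ has law $\mathrm{Po}(W/2)$. For $G_N(p)$, $2m$ has law $\mathrm{Po}(W)$ conditioned to be even. These laws are mutually contiguous by the local central limit theorem. Evenness and simplicity have probabilities bounded away from zero uniformly in the weights, so the conditioning preserves contiguity. $\square$

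From now on we work with $G$ and condition on typical weights. If there are $n$ light vertices, there are $(\lambda+o(1))n$ hubs. Up to factors $1+o(1)$, the light–light, light–hub and hub–hub edge probabilities are

$$\frac{c_0}n,\qquad\frac Kn,\qquad\frac{K^2}{c_0n}.$$

Sizes will be measured in the unit $\ell=n/(\chi K^2)$, so that $\nu n=M\ell$.

### 3.2. Structure of the light graph

Let $L$ be the graph induced by the light vertices. We run zero-temperature BP on $L$, starting with all messages unset. In each round, the message $u\to v$ is set to 1 if all other messages into $u$ have already been set to 0. It is set to 0 if one of them has already been set to 1. Let $t(u\to v)$ be the round in which it is set. Partition the light vertices into four sets:

- $B$: all incoming messages are 0;
- $F$: exactly one is 1 and all others are 0;
- $Z$: at least two are 1;
- $R$: the remaining vertices.

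Since $c_0<e$, the map $x\mapsto e^{-c_0x}$ has no orbit of period two [1]. On the limiting tree, every message is therefore set in finite time, and it equals 1 with probability $\beta$. The root receives $\mathrm{Po}(a)$ ones. Thus the densities of $B,F,Z,R$ converge in probability to $\beta$, $\varphi$, $\zeta=1-\beta-\varphi$ and $0$.

The update rules give three immediate facts. All neighbours of $B$ in $L$ lie in $Z$. Every vertex sending 1 to a vertex of $Z$ lies in $B$. The set $F$ has a perfect matching $v\leftrightarrow\bar v$, where $\bar v$ is the vertex sending 1 to $v$. We write $N_B(\cdot)$ for the neighbourhood in $B$, and put

$$\alpha_0=|B|+|F|/2 .$$

**Lemma 2.**

1. *Some independent set $J_F\subseteq F$ contains one vertex of each matched pair.*
2. *$|N_B(Y)|\ge|Y|$ for every $Y\subseteq Z$.*
3. *For every $\theta>0$ there is $\theta'=\theta'(a,\theta)>0$ such that w.h.p. the following holds. If $Y\subseteq Z$, $N_B(Y)\subseteq T\subseteq B$ and $|T|-|Y|\le\theta'n$, then $T$ has at most $\theta n$ vertices and meets at most $\theta n$ edges of $L$.*

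*Proof.* If $v,w\in F$ are adjacent and not matched to each other, then

$$t(v\to\bar v)>t(w\to v)>t(\bar w\to w).\tag{4}$$

From each pair choose a vertex whose message to its partner was set no later than the reverse message. If adjacent $v,w$ were both chosen, (4) would give $t(v\to\bar v)>t(w\to\bar w)$, and by symmetry also the opposite inequality. This proves part 1.

For $z\in Z$, let $\pi(z)$ and $\pi'(z)$ be the senders of its earliest and second earliest 1, with ties broken arbitrarily. If $\pi(z)=\pi(z')=v$ and $z\ne z'$, then

$$t(v\to z)>t(z'\to v)>t(\pi'(z')\to z')\ge t(v\to z').$$

Symmetry gives a contradiction. So $\pi$ is injective, which proves part 2.

For part 3, start at any $v\in T$. As long as the current vertex is $\pi(z)$ for some $z\in Y$, move to $\pi'(z)\in T$. If $\pi'(z)=\pi(z')$, then

$$t(z\to\pi(z))>t(\pi'(z)\to z)>t(z'\to\pi(z')).$$

Hence, if all messages into $v$ are set by round $r$, the walk stops within $r$ moves. It stops in $T\setminus\pi(Y)$, a set of size $|T|-|Y|$. So every vertex of $T$ either has a message set after round $r$ or lies within distance $2r$ of that set. Vertices of the first kind have arbitrarily small density for large $r$. By (1) applied to $L$, so do those of the second kind when $\theta'$ is small. A further use of (1) bounds the number of edges. $\square$

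An *alternating walk* is a walk in $F$ that alternates between matching and non-matching edges, beginning and ending with a matching edge. If it is a path, we call it a *chain*. For $u\in F$, let $C(u)$ be the set of last vertices of alternating walks from $u$. Then $v\in C(u)$ if and only if $u\in C(v)$.

By (4), the times $t(\bar v\to v)$ strictly decrease along the successive matching steps $v,\bar v$ of an alternating walk. On the limiting tree, $C(u)$ is therefore determined by a finite ball. Each matching step has $\mathrm{Po}(c_0\varphi)=\mathrm{Po}(a^2)$ continuations, independently, by Poisson thinning. Consequently

$$\mathbb E\big[\,|C(u)|\ \big|\ u\in F\,\big]=\frac1{1-a^2}=\frac\chi\varphi .\tag{5}$$

### 3.3. A hidden Erdős–Rényi graph

A hub is *clean* if it has no neighbour in $B$. A *hit* is an edge from a clean hub, its *owner*, to a vertex of $F$, its *position*. There are three kinds of hits.

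- A hit at $u$ is *quiet* if no hit has its position in $C(u)$.
- Two hits at distinct positions $u,v$ form a *link* if the one at $v$ is the only hit in $C(u)$ and the one at $u$ is the only hit in $C(v)$.
- Every other hit is *bad*.

Let $H$ be the multigraph on the clean hubs in which each link joins its two owners. Write $h$ and $m$ for its numbers of vertices and edges. The *skeleton* consists of all information about $G$ except the owners of the linked hits.

**Lemma 3.**

1. *The two positions of each link are joined by a chain, and the chains of different links are disjoint.*
2. *Given the skeleton, the $2m$ owners are independent and uniform among the clean hubs.*
3. *W.h.p. $h=(1+o(1))M\ell$, $|2m/h-M|\le\eta M/10$, there are at most $\ell$ bad hits, and at most $\ell$ edges of $G$ join two clean hubs.*

*Proof.* Take an alternating walk between the positions $u,v$ of a link. It cannot traverse a matched pair twice in the same direction, because times decrease. If it did so in opposite directions, splicing it with its reversal would give $u\in C(u)$, which the definition of a link excludes. So it is a chain. If it shared a pair with the chain of another link, splicing would put a hit of that link in $C(u)$. This proves part 1.

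A linked hit is the only hit at its position. Giving it to another clean hub therefore produces a simple graph with the same probability and the same skeleton. This proves part 2.

Given $L$, each hub is clean independently with probability $e^{-K\beta}+o(1)$, which gives the value of $h$. The numbers of hits at the vertices of $F$ are then independent and asymptotically $\mathrm{Po}(\sigma)$, where $\sigma=\nu K=M/(\chi K)$. By local convergence, the numbers of non-quiet hits and of linked hits, divided by $n$, tend respectively to

$$\varphi\sigma\,\mathbb E\big[1-e^{-\sigma|C(u)|}\big]\qquad\text{and}\qquad\varphi\sigma^2\,\mathbb E\sum_{v\in C(u)}e^{-\sigma|C(u)\cup C(v)|},$$

with expectations conditional on $u\in F$. As $K\to\infty$, both are asymptotic to $\chi\sigma^2=M^2\ell/n$, by (5) and dominated convergence. For large $K$ this gives the claims about $m$ and the bad hits.

Finally, the number of edges between clean hubs is binomial with mean

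$$(1+o(1))\frac{h^2K^2}{2c_0n}=(1+o(1))\frac{M^2(1-a^2)}{2a^2}\,\ell,$$

and (2) applies. $\square$

**Lemma 4.** *W.h.p. $\alpha(G)\ge\alpha_0+(2-\eta)\ell\Lambda$.*

*Proof.* Delete the $o(n)$ vertices of $H$ that carry loops and merge parallel edges. By Lemma 3, the result can be coupled w.h.p. as a subgraph of $G(h,d/h)$ with $d=(1+\eta/8)M$. By Frieze's theorem it has an independent set of size at least $(2-\eta/2)\ell\Lambda$. Remove from this set the owners of bad hits and one end of each edge of $G$. This leaves a set $U$ with $|U|\ge(2-\eta)\ell\Lambda$.

Let $S$ be the neighbourhood of $U$ in $F$, and let $C(S)=\bigcup_{u\in S}C(u)$. Each hit owned by $U$ is quiet or is linked to a hit not owned by $U$. Hence $C(S)\cap S=\emptyset$. The set $C(S)$ cannot contain both vertices of a matched pair, since the two walks would splice into an alternating walk from $S$ to $S$.

If $w\in F$ lies in $S$ or is adjacent to $C(S)$, then $\bar w\in C(S)$. It follows that $C(S)$ is independent. It also follows that pairs disjoint from $C(S)$ have no neighbour in $C(S)\cup U$. On those pairs take the vertices of $J_F$. Together with $C(S)$, $B$ and $U$, they form an independent set of size $\alpha_0+|U|$. $\square$

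## 4. Analysis of near-optimal covers

Clean hubs form only a fraction $e^{-K\beta}$ of all hubs. We must show that the other hubs offer no comparably good solution.

### 4.1. Reduced pairs

Call an independent set $I$ *near-optimal* if $|I|\ge\alpha(G)-\eta\ell\Lambda$. For a set $U$ of hubs, let $\rho(U)$ be the largest number of disjoint chains with both ends adjacent to $U$. For $Y\subseteq Z$, put

$$T=N_B(U\cup Y),\qquad \mathrm{val}(U,Y)=|U|+|Y|-|T|-\rho(U).$$

Let $U_I$ be the set of hubs in $I$, let $Y_I=I\cap Z$, and let $T_I$ be the corresponding set $T$. An independent set avoiding both ends of a chain with $j$ matched pairs contains at most $j-1$ of its vertices. Thus $|I\cap F|\le|F|/2-\rho(U_I)$. Also $|I\cap B|\le|B|-|T_I|$. By Lemma 4, w.h.p. every near-optimal $I$ satisfies

$$\mathrm{val}(U_I,Y_I)\ge|I|-\alpha_0-|R|\ge(2-2\eta)\ell\Lambda-o(n).\tag{6}$$

**Lemma 5.** *Fix $\theta>0$. If $K$ is large enough, then w.h.p. every near-optimal $I$ has $|U_I|\le\theta n/K$, and at most $\theta n$ edges join $U_I\cup Y_I$ to $B$.*

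*Proof.* For large $K$, the expected number of independent sets of $k=\lceil6n/K\rceil$ hubs is at most

$$(e\lambda n/k)^k\,e^{-k^2K^2/(2c_0n)+o(n)}\le e^{kK(1-3/c_0)+o(n)}\to0 .$$

So $|U_I|\le6n/K$, and (6) gives $|T_I|-|Y_I|\le6n/K$. Fix $\tau>0$ much smaller than $\theta$. By Lemma 2, for large $K$ the set $T_I$ has at most $\tau n$ vertices and meets at most $\tau n$ edges of $L$.

Condition on $L$. There are at most $e^{\mathrm{Ent}(\tau)n}$ sets $T\subseteq B$ with $|T|\le\tau n$, where $\mathrm{Ent}$ is the binary entropy. Given such a set, call a hub *eligible* if it has no neighbour in $B\setminus T$.

The expected number of independent sets of $k=\lceil\theta n/K\rceil$ eligible hubs is at most

$$\big(e\nu ne^{K\tau}/k\big)^k e^{-\theta^2n/(2c_0)+o(n)}\le e^{(\theta\tau-\theta^2/(2c_0))n+o(n)},$$

since $e\nu K\le\theta$ for large $K$.

Next, if a hub has $j$ neighbours in $T$, then $\mathbb E[e^j\mathbf 1_{\text{eligible}}]\le e^{-K\beta+eK\tau+o(1)}$. By Markov's inequality, the expected number of sets of at most $\theta n/K$ eligible hubs sending at least $\theta n/2$ edges to $T$ is at most $e^{(\nu+e\theta\tau-\theta/2)n+o(n)}$.

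For small $\tau$ and large $K$, both estimates survive the union bound over $T$. All hubs of $U_I$ are eligible for $T_I$, so the lemma follows. $\square$

Call $(U,Y)$ *reduced* if every vertex of $T$ has at least two neighbours in $U\cup Y$. If some vertex of $T$ has only one, deleting that neighbour does not decrease $\mathrm{val}$. Repeating this turns $(U_I,Y_I)$ into a reduced pair that retains every clean hub of $I$.

For a reduced pair, let $k=|U|$. Let $k_0$ and $k_1$ count the clean and the other hubs in $U$, and let $s$ count the edges from $U\cup Y$ to $B$. Put

$$D=k_1+|Y|-|T|,\qquad\text{so that}\qquad\mathrm{val}(U,Y)=k_0+D-\rho(U).$$

Lemma 2 gives $D\le k_1$. By (6), the reduced pair of a near-optimal set therefore satisfies

$$k\ge\ell\Lambda,\qquad\rho(U)\le k,\qquad D-k_1/2\ge-k.\tag{7}$$

### 4.2. Two first-moment estimates

**Lemma 6.** *There is $\theta_0=\theta_0(\eta,a)>0$ such that w.h.p. $L$ has the following property. For every fixed set $U$ of $k$ hubs with $\ell\Lambda\le k\le\theta_0n/K$,*

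$$\Pr(\rho(U)\le k\mid L)\le\exp\Big(-\frac{k^2}{(2+\eta/2)\ell}\Big).$$

*Proof.* Restrict attention to chains of bounded length through vertices of bounded degree in $L$. By (5) and local convergence, w.h.p. there is a family $\mathcal P$ of at least $(1-\eta/20)\chi n/2$ chains with distinct pairs of ends, each meeting at most $\Delta=\Delta(\eta,a)$ members of $\mathcal P$.

Each vertex of $F$ is adjacent to $U$ independently with a probability $q$ satisfying $(1-\theta_0)Kk/n\le q\le2\theta_0$. Call a chain *active* if both its ends are adjacent to $U$. For small $\theta_0$, the mean number of active members of $\mathcal P$ is

$$\mu=|\mathcal P|q^2\ge(1-\eta/10)\frac{k^2}{2\ell}.$$

We use the maximal disjoint family argument of [15]. If $\rho(U)\le k$, there are $i\le k$ disjoint active members such that no member disjoint from them is active. For a given choice of the $i$ members, these two requirements are independent. By Janson's inequality, the second has probability at most

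$$\exp\big(-(|\mathcal P|-k\Delta)q^2+|\mathcal P|\Delta q^3\big)\le e^{-(1-\eta/20)\mu}$$

for small $\theta_0$. Summed over all choices, the first contributes at most

$$\sum_{i\le k}\frac{\mu^i}{i!}\le(e\mu/k)^k\le e^{\eta\mu/20},$$

because $\mu/k\ge\Lambda/3$ and $M\ge M_0(\eta)$. The claim follows from $(1-\eta/10)^2\ge(1+\eta/4)^{-1}$. $\square$

**Lemma 7.** *For every $x\ge1$ there is $\theta_1=\theta_1(a,x)>0$ with the following property. Let $\Sigma_k(x)$ be the sum of $x^{D-k_1/2}$ over reduced pairs with $|U|=k$ and $s\le\theta_1n$. For an event $\mathcal E$ that depends only on $L$ and holds w.h.p., uniformly in $k\ge\ell\Lambda$,*

$$\mathbb E[\mathbf 1_{\mathcal E}\Sigma_k(x)]\le\exp\Big(k\Lambda+\frac{3k^2}{x\ell}+o(n)\Big).$$

*Proof.* The sets $B$ and $Z$ depend on $L$, so we first sum over their possible values. A *frame* is a partition $(B,F,Z,R)$ of the light vertices, with sizes $(\beta,\varphi,\zeta,0)n+o(n)$, together with a perfect matching of $F$. Fix the error term so that the event $\mathcal E$ that Section 3.2 produces a frame holds w.h.p.

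A frame is *valid* if its matching lies in $L$, no edge joins $B$ to $B\cup F$, and each vertex of $Z$ has at least two neighbours in $B$. The frame of Section 3.2 is valid. Up to a factor $e^{o(n)}$, the expected number of valid frames is

$$\big(\beta^{-\beta}\varphi^{-\varphi}\zeta^{-\zeta}\big)^n\cdot(c_0\varphi/e)^{\varphi n/2}\cdot e^{-c_0(\beta^2/2+\beta\varphi)n}\cdot\zeta^{\zeta n}=1 .$$

Indeed, the logarithm divided by $n$ is

$$\varphi+(a\varphi-\varphi\ln a)+(\varphi\ln a-\varphi/2)-(\varphi/2+a\varphi)=0.$$

It thus suffices to bound the expected sum for one fixed frame, conditional on its validity. Clean hubs and reduced pairs are now defined relative to that frame.

Write $b=|B|$. Under this conditioning, the $B$-neighbourhoods of the hubs and of the vertices of $Z$ are independent. For a vertex of $Z$, a given set of size $j\ge2$ has probability $(\beta/\zeta)(a/b)^j$. For a hub, a given set of size $j\ge0$ has probability $e^{-K\beta}(K\beta/b)^j$. We have omitted factors $(1+o(1))^{j+1}$, whose total effect is $e^{o(n)}$.

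Let $f(\xi)=e^\xi-1-\xi$. Fix $U$, $Y$ and the sizes $j_v$ of their $B$-neighbourhoods, with $\sum j_v=s$. Listing the neighbourhoods one after another gives $\prod j_v!$ words of length $s$ over $B$. For a reduced pair, no letter occurs exactly once, and there are $|T|$ distinct letters. With weight $x^{-|T|}$, all such words have total weight

$$s!\,[\psi^s]\big(1+f(\psi)/x\big)^b\le s!\,\psi^{-s}e^{bf(\psi)/x}\qquad(\psi>0).$$

Now sum over $U$, $Y$ and the sizes, marking $\sum j_v$ by a variable $\xi>0$. The contribution of given $k_0,k_1,s$ is at most

$$e^{o(n)}\,\frac{(M\ell)^k}{k_0!\,k_1!}\,x^{k_1/2}\big(e^{K\beta\xi}-1\big)^{k_1}\cdot\frac{s!}{(b\xi\psi)^s}\exp\Big(bxf(a\xi)+\frac bxf(\psi)\Big).\tag{8}$$

If $s=0$, then $k_1=0$ and the contribution is at most $e^{o(n)}(M\ell)^k/k!$, which obeys the final bound below. For $s>0$, choose $\psi=xa\xi$ and $b\xi\psi=s$. Then $s!/(b\xi\psi)^s=e^{-s+o(n)}$. When $\theta_1$ is small, so are $\xi$ and $\psi$, and

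$$bxf(a\xi)+\frac bxf(\psi)-s=-bx\xi^2\big(a(1-a)-O_x(\xi)\big)\le-\tfrac12\,bxa(1-a)\xi^2 .$$

Put $y=K\beta\xi$. The definition of $\ell$ gives

$$ba(1-a)\xi^2=(1+o(1))\frac{a^2}{1+a}\,\ell y^2\ge\frac{\ell y^2}3 .$$

Using $e^y-1\le ye^y$ and maximizing the two brackets separately over $y$,

$$x^{k_1/2}(e^y-1)^{k_1}e^{-x\ell y^2/6}\le\Big[(xy^2)^{k_1/2}e^{-x\ell y^2/12}\Big]\Big[e^{k_1y-x\ell y^2/12}\Big]\le\Big(\frac{3k}{\ell}\Big)^{k/2}e^{3k^2/(x\ell)}.$$

Also $1/(k_0!k_1!)\le(2e/k)^k$. So (8) is at most

$$M^k\big(2e\sqrt{3\ell/k}\big)^k\,e^{3k^2/(x\ell)+o(n)}.$$

The middle factor is at most 1, because $k/\ell\ge\Lambda$ is large. Summing over the polynomially many values of $k_1$ and $s$ completes the proof. $\square$

### 4.3. Recovery of the hidden solution

For an independent set $I$ of $G$, let $J(I)$ be the set of clean hubs in $I$ that have no $H$-neighbour in $I$. A vertex with a loop counts as its own neighbour. Then $J(I)$ is independent in $H$. It is computable in polynomial time from $G$, the weights and $I$.

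**Theorem 1.** *With the constants chosen as in Section 3.1, w.h.p. every near-optimal independent set $I$ of $G$ contains at most $(2+\eta)\ell\Lambda$ clean hubs and satisfies*

$$|J(I)|\ge(2-6\eta)\ell\Lambda .$$

*Proof.* Choose $x_0=x_0(\eta)\ge1$ so that

$$\frac1{2+\eta/2}-\frac3{x_0}\ge\frac1{2+3\eta/4},$$

and put $x_1=\max(x_0,e^{\Lambda^2})$. Let $\theta$ be the least of $\theta_0$, $\theta_1(a,x_0)$ and $\theta_1(a,x_1)$. It does not depend on $K$, so we may take $K$ large enough for Lemma 5.

Call a reduced pair *relevant* if it satisfies (7), $k\le\theta n/K$ and $s\le\theta n$. W.h.p. every near-optimal set gives a relevant pair.

Given $L$, the quantity $\rho(U)$ depends only on edges between hubs and $F$, while the terms of $\Sigma_k(x)$ depend only on edges between hubs and $B$. The bounds of Lemmas 6 and 7 can therefore be multiplied. Restricting to their high-probability events, we obtain for $x\in\{x_0,x_1\}$

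$$\mathbb E\sum_{\text{relevant},\ |U|=k}x^{D-k_1/2}\le\exp\Big(k\Lambda-\frac{k^2}{(2+3\eta/4)\ell}+o(n)\Big).\tag{9}$$

First take $x=x_0$. By (7), every term is at least $x_0^{-k}$. For $k>(2+\eta)\ell\Lambda$, the expected number of relevant pairs is then at most $\exp(k(\ln x_0-\eta\Lambda/12)+o(n))$. This is exponentially small in $n$, since $M\ge M_0(\eta)$.

Next take $x=x_1$. The right side of (9) is at most $\exp(\frac34\ell\Lambda^2+o(n))$ for every $k$. A pair with $D-k_1/2>\ell$ contributes at least $\exp(\ell\Lambda^2)$. By Markov's inequality, w.h.p. all relevant pairs thus satisfy

$$k\le(2+\eta)\ell\Lambda,\qquad D\le k_1/2+\ell .$$

The first inequality bounds the number $k_0$ of clean hubs in $I$. The second, with (6), gives

$$(2-2\eta)\ell\Lambda-o(n)\le k_0+D-\rho(U)\le\tfrac12\big(k_0-2\rho(U)\big)+\tfrac12k+\ell .$$

Hence $k_0-2\rho(U)\ge(2-6\eta)\ell\Lambda$. By Lemma 3, at most $\rho(U)$ links have both owners in $I$. Therefore $|J(I)|\ge k_0-2\rho(U)$. $\square$

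## 5. Failure of approximation algorithms

For the distribution (3), set

$$\varepsilon=\frac{\eta\Lambda}{2(1+\lambda)\chi K^2}.$$

By Lemma 1, an $\varepsilon$-optimal algorithm run on $G$ returns w.h.p. a cover whose complement is near-optimal.

### 5.1. Stable algorithms

The next proof applies the overlap-gap argument of [7] to $H$, along a resampling path as in [9].

**Theorem 2.** *For every $\delta>0$ there are a mixture $p$ of two Poisson distributions with $\kappa(p)<1+\delta$ and an $\varepsilon>0$ such that no stable algorithm is $\varepsilon$-optimal on $p$.*

*Proof.* Use (3) with $\eta=1/100$. Given the skeleton, order the links and draw two independent assignments of owners. Fix a large integer $Q$. For $0\le j\le Q$, let $G_j$ use the second assignment on the first $\lfloor jm/Q\rfloor$ links and the first assignment on the others. Each $G_j$ has the law of $G$, by Lemma 3. Let $H_j$ be its hidden graph.

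Consider sets $A,A'$ of clean hubs with sizes in $[(2-6\eta)\ell\Lambda,(2+\eta)\ell\Lambda]$ and with $|A\cap A'|=y\ell\Lambda$. For a given size $r=|A\cup A'|$, the number of such pairs is at most

$$(3eh/r)^r\le M^r\le\exp\big((4+2\eta-y)\ell\Lambda^2\big).$$

Given the skeleton, the probability that $A$ is independent in $H_0$ and $A'$ is independent in $H_j$ is at most

$$\exp\Big(-\frac m{h^2}\big(|A|^2+|A'|^2-\mathbf 1_{j<Q}|A\cap A'|^2\big)\Big).$$

W.h.p. $m/h^2\ge(1-\eta)/(2\ell)$. The product of the two bounds is then at most

$$\exp\Big(\big(-y+\mathbf 1_{j<Q}\,y^2/2+30\eta\big)\ell\Lambda^2\Big).$$

So w.h.p. no such independent pair has $y\in[1/2,3/2]$ for any $j$, and none has $y\ge1/2$ for $j=Q$.

Suppose a stable algorithm is $\varepsilon$-optimal. Run it with a common seed on $G_0,\dots,G_Q$, and let $I_j$ be the complements of its outputs. W.h.p. all of them are near-optimal. Consecutive graphs differ in at most $4\lceil m/Q\rceil$ edges. For a sufficiently large constant $Q$, consecutive sets $I_j$ therefore differ w.h.p. in at most $\ell\Lambda/2$ vertices.

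Let $A_j=J(I_j)$, computed in $G_j$. By Theorem 1, $A_j$ omits at most $7\eta\ell\Lambda$ of the clean hubs in $I_j$. Hence $y_j=|A_0\cap A_j|/(\ell\Lambda)$ changes by at most $1/2+14\eta<1$ per step. But it starts above $3/2$, ends below $1/2$ and avoids $[1/2,3/2]$. This is a contradiction. $\square$

### 5.2. Polynomial-time algorithms

Since the owners of the links are uniform, an externally supplied random graph can be written into them.

**Theorem 3.** *For every $\eta'>0$ there is $d_0$ such that the following holds for all $d\ge d_0$ and $\delta>0$. There are a mixture $p$ of two Poisson distributions with $\kappa(p)<1+\delta$ and an $\varepsilon>0$ such that any polynomial-time $\varepsilon$-optimal algorithm on $p$ yields a randomized polynomial-time algorithm that w.h.p. finds an independent set of size at least $(2-\eta')n_0\ln d/d$ in $G(n_0,d/n_0)$.*

*Proof.* Use (3) with $\eta=\min(1/100,\eta'/12)$ and $M=\lceil(1+2\eta)d\rceil$. Let $H^*\sim G(n_0,d/n_0)$ be the input, and let $m^*$ be its number of edges.

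Sample $G$ with $N=O(n_0)$ chosen so that w.h.p. $h=(1+1/M+o(1))n_0$. Then $0\le h-n_0\le\ell$ and $\ell\ge n_0/M$. Identify the vertices of $H^*$ with the set $V^*$ of the first $n_0$ clean hubs. By Lemma 3, w.h.p. the number of links with both owners in $V^*$ is at least

$$(1-\eta)\frac{Mn_0}{2(1+1/M)}>m^* .$$

Replace the owners of the first $m^*$ such links by the edges of $H^*$, randomly ordered and oriented. Call the result $G'$.

Condition on $m^*$, the skeleton, and the set of links with both owners in $V^*$. Then $G'$ has the law of $G$ further conditioned on those $m^*$ links forming a simple graph. Since $m^*\le dn_0$ w.h.p., this event has probability bounded away from zero. Every event that holds w.h.p. for $G$ thus holds w.h.p. for $G'$. This includes the success of the given algorithm and the conclusion of Theorem 1.

Run the algorithm on $G'$, let $I$ be the complement of its output, and return $J(I)\cap V^*$. This set is independent in $H^*$. For large $d$, its size is w.h.p. at least

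$$(2-6\eta)\ell\Lambda-\ell\ge(2-7\eta)\frac{n_0\ln M}{M}\ge(2-12\eta)\frac{n_0\ln d}{d}.\qquad\square$$

The reduction assumes no locality or stability. It applies equally to convex relaxations, Monte Carlo methods and decimation algorithms that run in polynomial time. Moreover, $d_0$ does not depend on $\delta$, so one fixed problem embeds arbitrarily close to the threshold.

## 6. Summary and discussions

We have examined whether the stability condition of [4] can be relaxed by changing the algorithm. Theorem 2, together with Theorem 4 below, settles this for local and for stable algorithms. The largest $\kappa_*$ for which they reach every accuracy on all finite-variance distributions with $\kappa\le\kappa_*$ is exactly 1. By Theorem 3, the same holds for polynomial-time algorithms, unless independent sets of density $(2-\eta)\ln d/d$ can be found in $G(n,d/n)$ for every $\eta>0$ and all large $d$.

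These statements concern a criterion that is uniform over degree distributions. In our examples the average degree is large and the loss $\varepsilon$ is small, and we have not optimized their dependence on $\delta$. A particular ensemble with $\kappa>1$ may still be tractable. The proof does not decide this for Erdős–Rényi graphs just above average degree $e$, or for the scale-free ensembles of [4], because it uses two widely separated degree scales.

## Appendix. Local algorithms for $\kappa\le1$

The following is a rigorous form of the RS prediction in [4]. It uses the standard interpolation [17, 18] and bivariate uniqueness [19] methods. It is included only to show sharpness and is not used in Theorems 1–3.

**Theorem 4.** *If $p$ has finite variance and $\kappa(p)\le1$, then for every $\varepsilon>0$ some local algorithm is $\varepsilon$-optimal on $p$.*

*Proof.* If $g(x)=x$, the graph consists of cycles and isolated vertices. It then suffices to cover a sparse random set of vertices and solve the remaining short paths. Assume otherwise, and put

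$$\alpha_{\rm RS}=\sum_kp_k(1-X)^k+\frac c2X^2 .$$

*Upper bound.* Fix a typical degree sequence with $2m$ half-edges. Join $i$ random pairs of half-edges, and delete the vertices carrying $j$ further random half-edges. Vertices with loops are barred from independent sets. Let $\Phi(i,j)$ be the expected independence number, with $\Phi=0$ if $2i+j>2m$.

Let $q$ be the fraction of unused half-edges whose vertex lies in every maximum independent set. A new edge lowers the independence number, by one, exactly when both its ends are such vertices. A new deletion does so exactly when its vertex is one. While linearly many half-edges are unused, this gives

$$\Phi(i+1,j)-\Phi(i,j)=-\mathbb Eq^2+o(1),\qquad\Phi(i,j+1)-\Phi(i,j)=-\mathbb Eq .$$

Put $m'=(1-\theta)m$ for a small $\theta>0$. Take independent $i\sim\mathrm{Po}(tm')$ and $j\sim\mathrm{Po}(2X(1-t)m')$. Linearly many half-edges remain unused except with exponentially small probability, so

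$$\frac d{dt}\mathbb E\Phi=m'\,\mathbb E[2Xq-q^2]+o(N)\le m'X^2+o(N).$$

At $t=0$, $\mathbb E\Phi/N$ tends to $\sum_kp_k(1-(1-\theta)X)^k$. At $t=1$, the graph is a subgraph of the full pairing. Integrating and letting $\theta\to0$ gives $\mathbb E\alpha\le(\alpha_{\rm RS}+o(1))N$. By Azuma's inequality this bound holds w.h.p., and it survives conditioning on simplicity.

*Lower bound.* On the Galton–Watson tree with offspring generating function $g$, the recursion $\xi=\prod_i(1-\xi_i)$ has a stationary solution with Bernoulli$(X)$ messages. Take two copies that are conditionally independent given the tree, and let $r=\Pr(\xi=1,\xi'=0)$. The recursion gives

$$r=g(1-X)-g(1-X-r).$$

Since $g$ is convex, $\kappa\le1$ and $g$ is not the identity, this forces $r=0$. So the message is a measurable function of its subtree.

Apply this function to every directed edge of the local limit of $G_N(p)$, and define $B$, $F$ and $C(\cdot)$ as in Section 3.2. The densities of $B$ and $F$ are $\sum_kp_k(1-X)^k$ and $cX^2$. Alternating walks form a branching process with offspring generating function $g(1-X-X\kappa(1-z))/X$. Its mean is $\kappa^2\le1$, and the offspring number is not identically one. Hence all sets $C(v)$ are finite.

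From each matched pair choose the vertex with the larger $|C(\cdot)|$, breaking ties by random labels. Adjacent vertices $v,w\in F$ that are not partners satisfy $|C(\bar v)|>|C(w)|$ and $|C(\bar w)|>|C(v)|$, so they are not both chosen. Adding $B$ gives an independent set of density $\alpha_{\rm RS}$.

Approximate this measurable rule by one of finite radius, and discard both ends of every violated edge. By local convergence, the resulting independent set of $G_N(p)$ has density arbitrarily close to $\alpha_{\rm RS}$ w.h.p. Its complement is the required cover. $\square$

## References

[1] R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. *Proc. 22nd FOCS*, 364–375, 1981.

[2] M. Weigt and A. K. Hartmann. Number of guards needed by a museum: a phase transition in vertex covering of random graphs. *Phys. Rev. Lett.* 84:6118, 2000.

[3] M. Weigt and H. Zhou. Message passing for vertex covers. *Phys. Rev. E* 74:046110, 2006.

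[4] S. Takabe and K. Hukushima. Typical performance of approximation algorithms for NP-hard problems. arXiv:1605.04679.

[5] A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81:171–175, 1990.

[6] R. M. Karp. The probabilistic analysis of some combinatorial search algorithms. In *Algorithms and Complexity: New Directions and Recent Results*, 1–19. Academic Press, 1976.

[7] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.* 45:2353–2376, 2017.

[8] M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. *Ann. Probab.* 45:1543–1577, 2017.

[9] D. Gamarnik, A. Jagannath and A. S. Wein. Low-degree hardness of random optimization problems. *Proc. 61st FOCS*, 2020.

[10] A. S. Wein. Optimal low-degree hardness of maximum independent set. arXiv:2010.06563.

[11] B. Gerencsér and V. Harangi. Revisiting the second moment method for the independence ratio of random regular graphs. arXiv:2510.12600.

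[12] E. Csóka and V. Harangi. The independence ratio of random regular graphs and the limits of factors of iid. arXiv:2612.51040.

[13] H. Zhou. Long-range frustration in a spin-glass model of the vertex-cover problem. *Phys. Rev. Lett.* 94:217203, 2005.

[14] R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.

[15] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition, Chapter 8. Wiley, 2016.

[16] J. H. Kim. Poisson cloning model for random graphs. *Proc. International Congress of Mathematicians*, Volume III, 2006.

[17] M. Bayati, D. Gamarnik and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41:4080–4115, 2013.

[18] M. Lelarge and M. Oulamara. Replica bounds by combinatorial interpolation for diluted spin systems. *J. Stat. Phys.* 173:917–940, 2018.

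[19] D. J. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15:1047–1110, 2005.
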